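# Beyond Token Perturbation: What Does a Lipschitz Action Detokenizer Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-token policies routinely emit token sequences that encode no demonstration. Chen et al. (2026) show that the standard training losses do not bound the resulting action error, and they reduce it empirically at some cost in reconstruction. We determine what a worst-case guarantee costs. Call a detokenizer on $L$ tokens with $K$ values each *$\lambda$-robust* if changing one token of any sequence moves the action by at most $\lambda$ in Euclidean norm. For every finite set of actions, we give a **Kraft-type inequality** that, with an obvious diameter condition, decides whether such a detokenizer can output the set. For $K\ge L$ the criterion is necessary and sufficient up to a constant factor in $\lambda$ and $O(\sqrt L)$ tokens' worth of bitrate. As a consequence, take actions uniform on the unit ball of $\mathbb R^d$, with $d,K\ge L$ and $C/L\le\lambda\le c/\sqrt L$. Robustness then multiplies the optimal reconstruction error by $\exp(\Theta(1/(\lambda L)))$, as long as that error stays below an absolute constant. We also give an example in which robustness everywhere is $L^{1/4}$ times worse than robustness around encoded sequences.

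## 1 Introduction

An action tokenizer is trained on the sequences that its encoder produces, but it is deployed on the sequences that a policy produces. Chen et al. (2026) find that these two sets barely overlap. Their one-step error bound therefore contains an off-support term that neither the reconstruction loss nor the policy loss controls. They remark that a regularity condition on the decoder could control it. Their method, Token Perturbation, trains the decoder on corrupted sequences, which lowers the decoded error of mismatches and raises the reconstruction error.

It is not clear that this exchange is forced. A better decoder, or a better assignment of sequences to actions, might be robust at no cost. This raises the question: **how much fidelity or bitrate must any tokenizer give up to limit the effect of every token?**

Two simple designs set the scale for an action set of unit diameter. If each token controls its own block of coordinates, one token moves the action by about $L^{-1/2}$. An error-correcting code reaches the smallest possible order, $L^{-1}$, by spending a constant fraction of the tokens on parity. We describe the trade-off in between, for arbitrary nonlinear encoders and decoders.

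- We assign each action a multiscale cost and prove that these costs obey a Kraft-type inequality under every robust detokenizer.
- For $K\ge L$, we prove that the inequality is also sufficient, up to the losses stated above. The construction only relabels the actions.
- We deduce the tight reconstruction cost of robustness on the ball. For per-dimension binary binning, we determine the optimal robustness at every redundancy up to $L/2$ tokens, both everywhere and around encoded sequences.

## 2 Related Work

**Action Tokenization.** Token Perturbation adapts a sampler from image tokenization (Qiu et al., 2025). The analysis of Chen et al. shows that off-support error can be unbounded, but gives no limit on what a regularized decoder can achieve. Cao and Xie (2026) prove lower bounds for behavior cloning in terms of sample size and quantization error. We study the decoder itself.

**Index Assignment and Graceful Degradation.** Labeling quantizer outputs to soften symbol errors is a classical problem (Zeger and Gersho, 1990; Farvardin, 1990). Harper (1966) solves our problem for $2^L$ equally spaced scalars and binary tokens. Calderbank and Daubechies (2002) show that scalar representations with equally influential bits cannot be optimally accurate. Kochman et al. (2012) and Polyanskiy (2015) study adversarial errors for maps between Hamming spaces, at fixed error fractions and to exponential order. Our criterion covers every finite Euclidean set and constrains the decoder on every sequence.

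**Concentration and Chaining.** Concentration for vector-valued Lipschitz functions (Boucheron et al., 2013; Borichev and Volberg, 2024) gives the first term of our cost. On the ball, that term forces about $1/(\lambda^2L)$ nats of redundancy in any dimension, whereas we show that $\Omega(d/(\lambda L))$ nats are needed. Salmona et al. (2022) apply isoperimetry to Lipschitz generators of distributions with separated modes. We need no separation. Our second term is a pointwise form of Talagrand's (2014) $\gamma_2$ and $\gamma_1$ functionals. Chu and Raginsky (2023) relate such functionals to the ordinary Kraft inequality for variable-length codes.

## 3 Preliminaries

Let $\Omega=\mathbb Z_K^L$ with $K\ge2$ and Hamming distance $d_H$. The nominal bitrate is $B=L\log K$ nats. A tokenizer maps an action chunk $A\in\mathbb R^d$ to $X=\mathcal T(A)\in\Omega$ and decodes it with $\mathcal D:\Omega\to\mathbb R^d$. Its reconstruction error is $\varepsilon=\mathbb E|A-\mathcal D(X)|$, where $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants.

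For $\lambda>0$, we call $\mathcal D$ **$\lambda$-robust** if
$$|\mathcal D(x)-\mathcal D(y)|\le\lambda\, d_H(x,y)\qquad\text{for all }x,y\in\Omega. \tag{1}$$
Any policy prediction $\widehat X$, on or off the support, then satisfies $\mathbb E|\mathcal D(\widehat X)-A|\le\varepsilon+\lambda\,\mathbb E\,d_H(\widehat X,X)$. We call $\mathcal D$ *$\lambda$-robust at the support* if (1) is required only when $x$ is an encoded sequence. This weaker property still gives the error bound, but does not give (1) between two predicted sequences. We say that $\mathcal D$ *realizes* a finite set $\mathcal R\subset\mathbb R^d$ if $\mathcal R\subseteq\mathcal D(\Omega)$.

Put
$$g(u)=\max\{\sqrt{u/L},\,u/L\},\qquad g_n=g(2^n).$$
A *chain* for $\mathcal R$ consists of a point $a_0\in\operatorname{conv}\mathcal R$ and nonempty sets $P_0,P_1,\ldots\subset\mathbb R^d$, with $\log|P_n|\le2^{n+4}$ and $P_n=\mathcal R$ for all large $n$. The cost of an action and the **Kraft sum** of $\mathcal R$ are
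$$\ell_\lambda(a)=\frac{|a-a_0|^2}{\lambda^2L}+\frac1\lambda\sum_{n\ge0}g_n\operatorname{dist}(a,P_n),\qquad Z(\lambda)=\inf_{\text{chains}}\ \sum_{a\in\mathcal R}e^{\ell_\lambda(a)}. \tag{2}$$
Without robustness, each action uses up one sequence. Our results say that with robustness it uses up about $e^{\ell_\lambda(a)}$ sequences.

## 4 What Does Robustness Cost?

### 4.1 A Kraft Inequality Is Necessary

> **Result 1 (informal; Theorem A.3).** If a $\lambda$-robust detokenizer realizes $\mathcal R$, then $\operatorname{diam}\mathcal R\le\lambda L$ and $Z(16\lambda)\le K^{L+C\sqrt L}$.

Consider actions that fill a ball. They do not fall into separated clusters, so there are no disjoint Hamming neighborhoods to count. We instead show that every slowly varying distribution on sequences sends half its mass near one fixed small set of actions. Decoding far from that set is therefore exponentially rare. Applying this at every resolution gives (2).

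### 4.2 The Same Inequality Is Sufficient

> **Result 2 (informal; Theorem B.3).** If $K\ge L$, $\operatorname{diam}\mathcal R\le\lambda L$ and $Z(\lambda)\le K^L/4$, then some $C\lambda$-robust detokenizer realizes $\mathcal R$.

The main configuration of Chen et al., $K=128$ and $L=8$, has $K\ge L$. For smaller alphabets our construction loses a factor $\log L/\log K$ in $\lambda$.

Taking $\mathcal R$ to be the reconstructions of an existing tokenizer turns Result 2 into a relabeling of that tokenizer. Relabeling preserves $\varepsilon$. It also cannot increase the irreducible policy loss $\mathbb H(X\mid O)$, whatever the observation $O$ is.

### 4.3 The Cost in Reconstruction

For actions uniform on the unit ball, the unconstrained optimal error is $e^{-B/d}$ up to a factor $(2d)^{O(1/d)}$.

> **Result 3 (informal; Corollary C.1).** Let $A$ be uniform on the unit ball, $K\ge L$ and $C/L\le\lambda\le c/\sqrt L$. The least error of a $\lambda$-robust tokenizer, whenever it is below an absolute constant, is
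> $$e^{-B/d}\,\exp\Theta\!\left(\frac1{\lambda L}+\frac1{\lambda\sqrt{dL}}+\frac1{\lambda^2Ld}\right).$$

The first term dominates when $d\ge L$. The lower bound holds for every alphabet size, architecture and training objective.

### 4.4 Beyond the Encoded Support

Token Perturbation corrupts encoded sequences, so its worst-case counterpart is robustness at the support. The next example gives the limit of both guarantees.

> **Result 4 (informal; Proposition C.2).** Bin each coordinate into two values and scale to unit diameter. Let $K\ge L$ be a power of two, and let $s\le L/2$ of the tokens be spare. Over all labelings and decoders, the least $\lambda$ is
> $$\Theta\!\left(\frac1{\sqrt{L(1+s)}}\right)\ \text{at the support},\qquad \Theta\!\left(\frac1{\sqrt L+s}\right)\ \text{everywhere}.$$

Spare tokens help at the support from the start. For robustness everywhere, the first $\sqrt L$ of them gain only a constant factor, and at $s\approx\sqrt L$ the two optima differ by a factor of order $L^{1/4}$. It is known that a given Lipschitz map from a subset of $\ell_1$ to $\ell_2$ may extend badly (Makarychev and Makarychev, 2010). Here the gap persists even when the labels are chosen freely. The same example shows that the $\sqrt L$ allowance in Result 1 cannot be reduced in order.

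## 5 Conclusions

For $K\ge L$, one Kraft sum determines the bitrate that a Lipschitz detokenizer needs, up to a constant factor in $\lambda$ and $O(\sqrt L)$ tokens. On the ball, limiting each token's influence to less than $c/\sqrt L$ must cost reconstruction accuracy, and Result 3 gives the amount.

Our lower bounds concern Euclidean error and worst-case substitutions. They do not address the per-coordinate mean absolute error that Chen et al. report, or averages over their perturbation sampler. The constants are not optimized and give no numerical prediction at $L=8$. The construction is not efficient, and we do not show that a policy of limited capacity can learn its labels.

# Appendices

Write $\Lambda=\lambda\sqrt L$ and let $\pi$ be the uniform distribution on $\Omega$. We use three elementary facts.

**(F1)** We have $g(Mu)\le Mg(u)$ for $M\ge1$, and $g_{n+1}\ge\sqrt2\,g_n$. Hence $\sum_{k\le n}g_k\le4g_n$. Splitting the sum at $2^n=d$ gives $\sum_ng_ne^{-2^n/d}\le Cg(d)$.

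**(F2)** For $u>0$, a ball of radius $\rho$ in $\mathbb R^d$ lies within distance $3\rho e^{-u/d}$ of a set of at most $e^u$ points. This is the volumetric covering bound.

**(F3)** For every random sequence $X$ and every $h:\Omega\to\mathbb R$, we have $\mathbb H(X)+\mathbb Eh(X)\le\log\sum_xe^{h(x)}$.

## A Necessity of the Kraft Inequality

**Step 1: A noisy copy of the action.** The auxiliary variable below follows Ozarow (1980). The bound is a discrete analogue of controlling mutual information by Fisher information (see Aras et al., 2019).

**Lemma A.1.** *Let $X$ be a random element of $\Omega$ and $U=\sqrt\tau\,\mathcal D(X)+W$, with $W\sim\mathcal N(0,I_d)$ independent of $X$. Partition the positions into blocks $E$. Suppose that any two sequences in the support of $X$ that agree outside one block decode within distance $\delta$. Then*
$$I(X;U)\le B-\mathbb H(X\mid U)\le\sum_E\Big[|E|\log K-\mathbb H(X_E\mid X_{-E})+\tfrac12\tau\delta^2\Big].$$

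*Proof.* The first inequality is $\mathbb H(X)\le B$. By the chain rule, and since conditioning reduces entropy,
$$\mathbb H(X\mid U)\ge\sum_E\mathbb H(X_E\mid X_{-E},U)=\sum_E\big[\mathbb H(X_E\mid X_{-E})-I(X_E;U\mid X_{-E})\big].$$
Given $X_{-E}$, the possible laws of $U$ are Gaussians with identity covariance and means within $\sqrt\tau\delta$ of each other. Their pairwise divergences, and hence the mutual information, are at most $\tau\delta^2/2$. ∎

**Step 2: Slowly varying distributions decode near a small set.**

**Lemma A.2.** *Let $\mathcal D$ be $\lambda$-robust and $J\ge1$. There is a nonempty $P\subset\mathbb R^d$ with $\log|P|\le11J$ such that, with $G=\{x:\operatorname{dist}(\mathcal D(x),P)\le12\Lambda\}$, every $g(J)$-Lipschitz function $h:\Omega\to\mathbb R$ satisfies*
$$\sum_{x\in\Omega}e^{h(x)}\le2\sum_{x\in G}e^{h(x)}.$$

*Proof.* Call $x$ *heavy* if $\pi\{y:|\mathcal D(y)-\mathcal D(x)|\le6\Lambda\}\ge e^{-11J}$. Among the decodings of heavy sequences, let $P$ be a maximal subset with pairwise distances above $12\Lambda$. The $6\Lambda$-balls around its points are disjoint, so $|P|\le e^{11J}$. By maximality, $G$ contains every heavy sequence. It remains to show that a sequence $X$ with law proportional to $e^h$ is heavy with probability at least $1/2$.

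Write $\gamma=g(J)$. Given $X_{-i}$, the log-density of $X_i$ relative to the uniform distribution has oscillation at most $\gamma$. Its divergence from uniform is therefore at most $\gamma$. The divergence also equals $\int_0^1tV_t\,dt$, where $V_t\le\gamma^2/4$ is the variance of the log-density under the normalized $t$-th power of the density. Hence
$$\sum_i\big[\log K-\mathbb H(X_i\mid X_{-i})\big]\le L\min\{\gamma,\gamma^2\}=J.$$
Lemma A.1 with singleton blocks, $\delta=\lambda$ and $\tau=2J/\Lambda^2$ gives
$$I(X;U)\le B-\mathbb H(X\mid U)=\operatorname{KL}(P_{X,U}\,\|\,\pi\otimes P_U)\le2J. \tag{3}$$

The I-MMSE identity (Guo et al., 2005) states that $I(X;U)=\frac12\int_0^\tau\operatorname{mmse}(t)\,dt$. Here $\operatorname{mmse}(t)$ is the least mean squared error in estimating $\mathcal D(X)$ from $\sqrt t\,\mathcal D(X)+W$, and it is nonincreasing in $t$. So $\widehat a(U)=\mathbb E[\mathcal D(X)\mid U]$ satisfies
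$$\mathbb E|\mathcal D(X)-\widehat a(U)|^2\le4J/\tau=2\Lambda^2.$$

Let $\mathcal E$ be the event that $X$ is not heavy and $|\mathcal D(X)-\widehat a(U)|\le3\Lambda$. By Markov's inequality, $\Pr(X\text{ not heavy})\le\Pr(\mathcal E)+2/9$.

For a fixed value of $U$, the sequences in $\mathcal E$, if there are any, all decode within $6\Lambda$ of the decoding of one sequence that is not heavy. Thus $(\pi\otimes P_U)(\mathcal E)\le e^{-11J}$. Data processing in (3) gives $11J\Pr(\mathcal E)-\log2\le2J$, so $\Pr(\mathcal E)<1/4$. Finally, $1/4+2/9<1/2$. ∎

Take $h(x)=\frac{g(J)}\lambda(\operatorname{dist}(\mathcal D(x),P)-12\Lambda)_+$, which vanishes on $G$. By (F3), every random sequence $X$ satisfies
$$B-\mathbb H(X)\ \ge\ \frac{g(J)}\lambda\Big(\mathbb E\operatorname{dist}(\mathcal D(X),P)-12\Lambda\Big)-\log2. \tag{4}$$

**Step 3: Combining the resolutions.** We accumulate exponential weights, in the spirit of Agmon's (1982) decay estimates.

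**Theorem A.3.** *If a $\lambda$-robust detokenizer realizes $\mathcal R\subset\mathbb R^d$, then $\operatorname{diam}\mathcal R\le\lambda L$ and*
$$\log Z(16\lambda)\le B+C\sqrt L\,g(\min\{d,B\})+\log(4\sqrt B).$$
*In particular, $Z(16\lambda)\le K^{L+C'\sqrt L}$ for an absolute constant $C'$.*

*Proof.* The diameter bound is immediate from (1). Let $m\ge0$ be least with $2^m\ge B$, so that $2^m\le2B$. For $n<m$, let $P_n,G_n$ come from Lemma A.2 with $J=2^n$. Define
$$e_n(a)=(\operatorname{dist}(a,P_n)-12\Lambda)_+,\qquad h_n(x)=\frac1{4\lambda}\sum_{k\le n}g_k\,e_k(\mathcal D(x)),\qquad h_{-1}=0.$$
By (F1), $h_n$ is $g_n$-Lipschitz. It equals $h_{n-1}$ on $G_n$. Lemma A.2 gives $\sum_xe^{h_n(x)}\le2\sum_xe^{h_{n-1}(x)}$, and therefore
$$\sum_xe^{h_{m-1}(x)}\le2B\,K^L. \tag{5}$$

Let $\bar a=\mathbb E_\pi\mathcal D$ and $f=|\mathcal D-\bar a|$. The Efron–Stein inequality gives $\mathbb E_\pi f\le\Lambda$. McDiarmid's inequality then gives $\pi(f\ge\Lambda+t)\le e^{-2t^2/\Lambda^2}$ for $t\ge0$. Hence $\mathbb E_\pi\exp((f-\Lambda)_+^2/\Lambda^2)\le2$. Since $f^2\le2\Lambda^2+2(f-\Lambda)_+^2$,
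$$\sum_x\exp\!\Big(\frac{|\mathcal D(x)-\bar a|^2}{2\Lambda^2}\Big)\le2e\,K^L. \tag{6}$$
Apply Cauchy–Schwarz to (5) and (6), and keep one preimage of each $a\in\mathcal R$:
$$\sum_{a\in\mathcal R}\exp\!\Big(\frac{|a-\bar a|^2}{4\Lambda^2}+\frac1{8\lambda}\sum_{n<m}g_ne_n(a)\Big)\le4\sqrt B\,K^L. \tag{7}$$

It remains to remove the truncation in $e_n$. Let $N_n$ be the set from (F2) for the centered ball of radius $24\Lambda$ and $u=2^n$, with the origin added. Put $P_n'=P_n+N_n$ for $n<m$, and $P_n'=\mathcal R$ for $n\ge m$. Then $\log|P_n'|\le2^{n+4}$ for all $n$. According to whether $\operatorname{dist}(a,P_n)$ exceeds $24\Lambda$,
$$\operatorname{dist}(a,P_n')\le2e_n(a)+72\Lambda e^{-2^n/d}\qquad(n<m).$$
Let $a_0$ be the projection of $\bar a$ onto $\operatorname{conv}\mathcal R$, so that $|a-a_0|\le|a-\bar a|$ on $\mathcal R$. For this chain, $\ell_{16\lambda}(a)$ exceeds the exponent in (7) by at most $5\sqrt L\sum_{n<m}g_ne^{-2^n/d}$. By (F1), this is at most $C\sqrt L\,g(\min\{d,B\})$.

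The last claim follows from $g(B)\le2\log K$ and $\log(4\sqrt B)\le C\sqrt L\log K$. ∎

## B Sufficiency of the Kraft Inequality

Let $\kappa=\max\{1,\log L/\log K\}$. For $Q\subset\Omega$, write $Q^{+\Delta}$ for the set of sequences within distance $\Delta$ of $Q$. The construction is a recursive Gilbert–Varshamov argument in which slowly growing sets replace single codewords.

**Step 1: Small sets with slowly growing neighborhoods.**

**Lemma B.1.** *There is an absolute constant $C_0$ such that, for every $u\ge1$, some nonempty $Q\subset\Omega$ satisfies $|Q|-1\le e^{-u}K^L$ and $|Q^{+\Delta}|\le e^{C_0\kappa\Delta g(u)}|Q|$ for all $\Delta\ge0$.*

*Proof.* It suffices to treat integer $\Delta$. If $u\ge B/300$, take a single sequence. Then $|Q^{+\Delta}|\le(KL)^\Delta$ and $\log(KL)\le2\kappa\log K\le600\kappa u/L$.

Otherwise, mark a fraction $\beta$ of the alphabet and let $Q$ consist of the sequences with at least $k$ marked entries. Let $b_j$ be the $\operatorname{Bin}(L,\beta)$ probabilities and $F_j=\sum_{i\ge j}b_i$. Then $\pi(Q^{+\Delta})=F_{k-\Delta}$, and
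$$\frac{F_{j-1}}{F_j}=1+\frac{b_{j-1}}{F_j},\qquad\frac{b_{j-1}}{b_j}=\frac j{L-j+1}\cdot\frac{1-\beta}\beta.$$
We need $F_k\le e^{-u}$, and $\log(F_{j-1}/F_j)\le Cg(u)$ for $1\le j\le k$.

*Case $u\le L/144$.* Put $\eta=\sqrt{u/L}\le1/12$, $\beta=\lfloor K/2\rfloor/K\in[\frac13,\frac12]$ and $k=\lceil(\beta+\eta)L\rceil$. Hoeffding's inequality gives $F_k\le e^{-2u}$. Since $1\le1/\eta\le\eta L$, every $i\le k+1/\eta$ has $i/L\le\beta+3\eta\le3/4$. The derivative of $\log\frac p{1-p}$ is at most $16/3$ on $[\frac13,\frac34]$, so $b_{i-1}/b_i\le e^{16\eta}$ for these $i$. For $j\le k$, each of $b_j,\ldots,b_{j+\lfloor1/\eta\rfloor}$ is therefore at least $e^{-18}b_{j-1}$. Hence $b_{j-1}/F_j\le e^{18}\eta$.

*Case $L/144<u<B/300$.* Here $\log K>2$, and $\beta_0=\frac14e^{-2u/L}$ satisfies $K\beta_0\ge\frac14K^{149/150}\ge1$. Take $\beta=\lfloor K\beta_0\rfloor/K\in[\beta_0/2,\beta_0]$ and $k=\lceil L/2\rceil$. Then $F_k\le2^L\beta^{L/2}\le e^{-u}$. For $j\le k$ we have $F_{j-1}/F_j\le1+b_{j-1}/b_j\le1/\beta$, and $\log(1/\beta)\le\log8+2u/L\le Cu/L$. ∎

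**Step 2: From separated labels to a decoder on all sequences.** Given a set of labels $\mathcal X\subset\Omega$, let $d_*(x,y)$ be the least $t$ such that $x$ and $y$ are joined by a path in $\mathcal X$ whose steps have Hamming length at most $t$. This is an ultrametric. The next lemma is the standard extension through a tree.

**Lemma B.2.** *If $f:\mathcal X\to\mathbb R^d$ satisfies $|f(x)-f(y)|\le\mu\,d_*(x,y)$, then $f$ extends to an $8\mu$-robust map on $\Omega$.*

*Proof.* For each $k\ge0$, fix a representative of every class of the equivalence relation $d_*\le2^{k+2}$. For $\xi\in\mathcal X$, define a piecewise linear curve $\gamma_\xi$ on $[0,\infty)$ as follows: $\gamma_\xi(0)=f(\xi)$, and $\gamma_\xi(2^k)$ is the value of $f$ at the $k$-th representative of $\xi$. Its speed is at most $8\mu$.

Put $s(x)=d_H(x,\mathcal X)$, fix a nearest label $\xi(x)$, and set $\mathcal D(x)=\gamma_{\xi(x)}(s(x))$.

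Let $x,y$ be adjacent, with $s(x)\le s(y)=s$. If $s=0$, both are labels and $|\mathcal D(x)-\mathcal D(y)|\le\mu$. Otherwise let $2^k\le s<2^{k+1}$. Then $d_H(\xi(x),\xi(y))\le2s+1\le2^{k+2}$, so the two curves agree on $[2^k,\infty)$. Thus $\mathcal D(y)=\gamma_{\xi(x)}(s)$, and $|s-s(x)|\le1$ finishes the proof. ∎

**Step 3: Allocating the sequences.**

**Theorem B.3.** *If $\operatorname{diam}\mathcal R\le\lambda L$ and $Z(\lambda)\le K^L/4$, then some $C_1\kappa\lambda$-robust detokenizer realizes $\mathcal R$, where $C_1$ is an absolute constant.*

*Proof.* Fix a chain with $\sum_ae^{\ell_\lambda(a)}\le0.3K^L$, and put $\theta=1/(320C_0\kappa)$.

*A tree of actions.* For $a\in\mathcal R$, let $t(a)=\lfloor\ell_\lambda(a)\rfloor+1$, and let $n_0(a)\ge0$ be least with $2^{n_0}\ge t(a)$. For $n\ge n_0(a)$, let $p_n(a)$ be a nearest point of $P_n$. Let $\rho_n(a)$ be $\operatorname{dist}(a,P_n)/\lambda$ rounded up to a multiple of $1/(2^ng_n)$. Since $g_n\operatorname{dist}(a,P_n)/\lambda\le2^n$, the quantity $\rho_n$ takes at most $4^n+1$ values. Moreover, writing $t=t(a)$,
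$$\sum_{n\ge n_0}g_n\rho_n(a)\le\ell_\lambda(a)+2\le3t,\qquad\frac{|a-a_0|}\lambda\le\min\{\sqrt{Lt},L\}=\frac t{g(t)}. \tag{8}$$

For $n\ge n_0(a)$, the level-$n$ node of $a$ is the tuple $\big(t(a);(p_k(a),\rho_k(a))_{n_0\le k\le n}\big)$. Its parent is obtained by dropping the last pair. The exception is a *top node*, one with $n=n_0$, whose parent is a common root.

Stop at a level $n$ with $P_n=\mathcal R$ and $2^n\ge\max_at(a)$. The leaves then correspond to the actions. The number of level-$n$ nodes is at most
$$2^n\prod_{k\le n}e^{16\cdot2^k}(4^k+1)\le e^{37\cdot2^n}.$$

*Margins.* Give a level-$n$ node $v$ the margin $\Delta_v=\theta t/g(t)$ if it is a top node, and $\Delta_v=\theta\rho_{n-1}$ otherwise. Let $Q_v$ come from Lemma B.1 with $u=40\cdot2^n$. Put $w_v=40C_0\kappa\Delta_vg_n$, so that $|Q_v^{+\Delta_v}|\le e^{w_v}|Q_v|$.

Use (8), $g_{n_0}\le2g(t)$ and $g_n\le2g_{n-1}$. Along the path from the root to the leaf $a$,
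$$\sum_vw_v\le40C_0\kappa\,\theta\,\big(2t(a)+6t(a)\big)=t(a). \tag{9}$$

*Demands.* Set $m_v=1$ at the leaves. At every other node set
$$m_v=\sum_{v'\text{ child of }v}\big\lfloor e^{w_{v'}}(m_{v'}+|Q_{v'}|-1)\big\rfloor.$$
Unroll this recursion using (9), and recall that $t\le2^n$ at level $n$:
$$m_{\rm root}\le\sum_ae^{t(a)}+\sum_{n\ge0}e^{37\cdot2^n}e^{2^n}e^{-40\cdot2^n}K^L\le(0.3e+0.16)K^L<K^L.$$

*Regions.* We give each node $v$ a region $S_v\subset\Omega$ with $|S_v|\ge m_v$, starting from $S_{\rm root}=\Omega$. Given $S_v$, start with the pool $S=S_v$ and treat the children in order of nonincreasing margin.

Fix a child, with parameters $Q,\Delta,w,m$. Summing over all translates,
$$\sum_{z\in\Omega}|S\cap(z+Q^{+\Delta})|=|S||Q^{+\Delta}|\le e^w\sum_{z\in\Omega}|S\cap(z+Q)|.$$
So if $S$ is nonempty, some $z$ has $S\cap(z+Q)\ne\emptyset$ and $|S\cap(z+Q^{+\Delta})|\le e^w|S\cap(z+Q)|$. Give $S\cap(z+Q)$ to the child and delete $S\cap(z+Q^{+\Delta})$ from the pool. Repeat until the child holds at least $m$ sequences.

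The child ends with at most $m+|Q|-1$ sequences, so its deletions total at most its term in $m_v$. Before each of its rounds, its deletions total at most $e^w(m-1)<\lfloor e^wm\rfloor$. Hence the pool is nonempty whenever it is needed.

By the order of treatment, the regions of two siblings are farther apart than either sibling's margin. Choose a label $x_a$ in the region of each leaf $a$. These labels are distinct.

*Extension.* Suppose that $a\ne b$ and that a path of labels with steps at most $\sigma$ joins $x_a$ to $x_b$. Let $v$ be the deepest node lying above all the leaves on the path.

If $v$ has level $n$, some step passes between two of its children. Then $\sigma>\theta\rho_n$, while $|a-b|\le2\lambda\rho_n$.

If $v$ is the root, some step leaves the top node of $a$ and some step enters the top node of $b$. By (8), $\sigma>\theta\max\{|a-a_0|,|b-a_0|\}/\lambda$.

In both cases $|a-b|\le(2\lambda/\theta)\,d_*(x_a,x_b)$. Lemma B.2 extends $x_a\mapsto a$ to a $(16\lambda/\theta)$-robust detokenizer. ∎

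## C Consequences

### C.1 Reconstruction on the Ball

**Corollary C.1.** *Let $A$ be uniform on the unit ball of $\mathbb R^d$, and put $r=g(d)/\lambda+1/(\lambda^2L)$. There are absolute constants $c,C>0$ such that:*

*(a) If $\lambda\le c/\sqrt L$, every tokenizer with a $\lambda$-robust detokenizer has $\varepsilon\ge\min\{c,\,e^{-(B-cr)/d}\}$.*

*(b) If $K\ge L$ and $C/L\le\lambda\le1/\sqrt L$, some such tokenizer has $\varepsilon\le e^{-(B-Cr)/d}$.*

*Proof.* (a) Assume $\varepsilon<c$, and take $P$ from Lemma A.2 with $J=d$. By volume, $\Pr(\operatorname{dist}(A,P)\le e^{-12})\le e^{-d}\le1/2$. So $\mathbb E\operatorname{dist}(A,P)\ge c_1:=e^{-12}/2$. Likewise $\mathbb E|A-\bar a|\ge c_1$.

Suppose $13c\le c_1/2$. Then (4), and (6) with (F3), give respectively
$$B-\mathbb H(X)\ge\frac{c_1g(d)}{2\lambda}-\log2,\qquad B-\mathbb H(X)\ge\frac{c_1^2}{8\Lambda^2}-\log(2e).$$
Averaging, $B-\mathbb H(X)\ge c_2r-2$ for an absolute constant $c_2>0$.

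Let $\omega_d$ be the volume of the unit ball. Comparison with the density proportional to $e^{-d|y|/\varepsilon}$ bounds the differential entropy of $A-\mathcal D(X)$ by $d+\log(\omega_d\,d!\,(\varepsilon/d)^d)$. By Stirling's bound,
$$\mathbb H(X)\ge I(A;X)\ge d\log(1/\varepsilon)-\log(e\sqrt d).$$
Thus $d\log\varepsilon\ge-B+c_2r-3-\frac12\log d$. Since $r\ge\sqrt d/\Lambda\ge\sqrt d/c$, the last two terms total at most $c_2r/2$ in size when $c$ is small enough. Taking also $c\le c_2/2$ proves (a).

(b) Put $\varepsilon_0=e^{-(B-Cr)/d}$. If $\varepsilon_0\ge1$, decode every sequence to $0$.

Otherwise we use Rogers (1963): for $d\ge9$, at most $O(d^{5/2}\varepsilon_0^{-d})$ balls of radius $\varepsilon_0$ cover the unit ball. For $d<9$ the same bound follows from (F2). Let $\mathcal R$ be the set of centers, projected onto the ball.

Put $\lambda'=\lambda/C_1$. If $C\ge2C_1$, then $\operatorname{diam}\mathcal R\le\lambda'L$. Form a chain from any $a_0\in\mathcal R$ and the sets of (F2) with $u=2^n$, switching to $\mathcal R$ for large $n$. By (F1), $\ell_{\lambda'}(a)=O(r)$ for every $a$. Since $r\ge\sqrt d$,
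$$\log Z(\lambda')\le B-Cr+O(r)\le B-\log4$$
when $C$ is large enough. Apply Theorem B.3 and encode each action by a label of its nearest point in $\mathcal R$. ∎

### C.2 Binning with Spare Tokens

**Proposition C.2.** *Let $K=2^b\ge L$, let $0\le s\le L/2$ be an integer, and put $d=b(L-s)$ and $\mathcal R=d^{-1/2}\{0,1\}^d$. Consider all tokenizers that reconstruct every point of $\mathcal R$ exactly, with the labels of $\mathcal R$ as the encoded sequences. The least $\lambda$ for which one is $\lambda$-robust is $\Theta(1/(\sqrt L+s))$. The least $\lambda$ for which one is $\lambda$-robust at the support is $\Theta(1/\sqrt{L(1+s)})$.*

*Proof.* *Upper bounds.* Store $b$ coordinates in each of $L-s$ tokens. Append $s$ parity tokens of a systematic Reed–Solomon code, which has minimum distance $s+1$.

The decoder that ignores the parity tokens is $(L-s)^{-1/2}$-robust. Since $\operatorname{diam}\mathcal R=1$, Lemma B.2 gives another decoder that is $8/(s+1)$-robust. The better of the two proves the first upper bound.

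For the second, distinct labels satisfy
$$|a-a'|^2\le\frac{d_H(x_a,x_{a'})}{L-s}\le\frac{d_H(x_a,x_{a'})^2}{(L-s)(s+1)}.$$
Decode each $y$ to the action $a'$ whose label is nearest. Then $d_H(x_a,x_{a'})\le2d_H(x_a,y)$ for every $a$. So this decoder is $2/\sqrt{(L-s)(s+1)}$-robust at the support.

*Lower bounds.* Both notions force $\lambda\ge1/L$, so we may assume $L\ge400$, and hence $d\ge200$. Let $X$ be the label of a uniform point $A$ of $\mathcal R$. Then $B-\mathbb H(X)=sb\log2\le2sd/L$.

Two points of $\mathcal R$ in a common ball of radius $1/4$ differ in at most $d/4$ coordinates. By Hoeffding's inequality, such a ball contains at most an $e^{-d/8}$ fraction of $\mathcal R$. A union bound gives
$$\mathbb E\operatorname{dist}(A,P)\ge1/8\qquad\text{whenever }\log|P|\le11d/200. \tag{10}$$

Suppose first that $\mathcal D$ is $\lambda$-robust. Either $\Lambda>1/192$, or (4) with $J=d/200$ gives
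$$\frac{2sd}L+\log2\ge\frac d{3200\,\lambda L}.$$
Since $d/L\ge1/2$, the second case implies $\lambda\ge1/(6400(s+1))$. In both cases $\lambda\ge c/(\sqrt L+s)$.

Now suppose that $\mathcal D$ is only $\lambda$-robust at the support. For $k\le L$, split the positions into at most $2L/k$ blocks of size at most $k$. Apply Lemma A.1 with $\tau=d$ and $\delta=\lambda k$.

Here $I(X;U)=c_3d$, where $c_3>0$ is the mutual information between a uniform bit and its sum with a standard Gaussian. Each block satisfies $|E|\log K-\mathbb H(X_E\mid X_{-E})\le B-\mathbb H(X)$, because $\mathbb H(X_{-E})\le B-|E|\log K$. Therefore
$$c_3\le4s/k+Lk\lambda^2.$$
Take $k=\lceil8(s+1)/c_3\rceil$. If $k\le L$, then $\lambda^2\ge c_3/(2Lk)$. If $k>L$, then $\lambda^2\ge1/L^2>1/(Lk)$. Either way, $\lambda\ge c/\sqrt{L(1+s)}$. ∎

**Remark: the allowance in Theorem A.3 is needed.** Take $s=0$ and $d\ge320$ above, so that $|\mathcal R|=K^L$ and $\lambda=L^{-1/2}$ is attained. In any chain, choose $n$ with $2^{n+4}\le d/20<2^{n+5}$. Then $g_n\ge d/(640L)$, and (10) applies to $P_n$. By Jensen's inequality, for every $M\ge1$,
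$$\log Z(M\lambda)\ge B+\frac{g_n}{8M\lambda}\ge B+\frac{c\sqrt L\log K}M.$$
So no constant factor in $\lambda$ can replace the $\sqrt L$ tokens of allowance.
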